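# A necessary and sufficient condition for fixed-b Markov chain Monte Carlo confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ergodic Markov chain with invariant distribution $\pi$ and an integrable function $h$, we determine when the fixed-b lag-window confidence intervals for $\pi(h)$ have asymptotically exact coverage. This happens for all windows if and only if the partial sums satisfy a central limit theorem, with some norming sequence tending to infinity, together with a pathwise uniform integrability condition. We assume neither reversibility, nor a finite variance, nor a rate of convergence. For reversible chains the second condition is automatic, so the central limit theorem alone is necessary and sufficient. When a reversible chain has a non-Gaussian limit, every fixed-b interval undercovers at some level, and calibration on batches restores exact coverage if the limit has a mean.

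**Keywords:** confidence interval; fixed-b asymptotics; infinite asymptotic variance; Lévy processes; MCMC; self-normalized sums.

## 1. Introduction

An error bar for a Markov chain Monte Carlo (MCMC) average is only as reliable as the assumptions behind it, and these are seldom easy to verify. Atchadé [1] reduced them considerably for the fixed-b intervals of Kiefer, Vogelsang and Bunzel [10] and Kiefer and Vogelsang [9]. He proved that these intervals are valid when the chain is ergodic and reversible, $h\in L^2(\pi)$, and the asymptotic variance $\sigma_P^2(h)$ is finite and positive. The purpose of this paper is to replace the last three assumptions by a condition that is both necessary and sufficient.

Write $S_n=\sum_{k=1}^n(h(X_k)-\pi(h))$, let $\sigma_n^2$ be the fixed-b estimator with window $w$, and set $\mathbf T_n=S_n/(\sigma_n\sqrt n)$. Theorem 2.1 states that $\mathbf T_n$ has its usual Brownian limit for every window exactly when two conditions hold for some $B_n\to\infty$. First, $S_n/B_n$ is asymptotically standard normal. Second, the squares $(S_k/B_n)^2$, $k<n$, are uniformly integrable along the path.

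The second condition cannot be dropped in general, even for bounded $h$, but Theorem 2.3 shows that it is redundant for reversible chains. The intervals therefore remain valid for some standard samplers with $\sigma_P^2(h)=\infty$. Theorem 2.4 describes what happens when the limit of $S_n/B_n$ is not normal.

The earlier results known to us give sufficient conditions. The econometric literature [9, 10] assumes a functional central limit theorem, and Atchadé and Cattaneo [2] treat geometrically ergodic chains. Longla, Peligrad and Peligrad [12] and Peligrad and Utev [16] derive the functional theorem from the central limit theorem for reversible chains, when $h\in L^2(\pi)$, $\operatorname{Var}(S_n)/n$ is slowly varying and $S_n$ is normed by its standard deviation. In that situation the sufficiency part of Theorem 2.3 follows from their work. Brown, Rosenthal and Zhou [4] recently characterized the central limit theorem with norming $\sqrt n$.

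The main contribution here is necessity. Its model is the theorem of Giné, Götze and Mason [7]: for i.i.d. data, Student's statistic is asymptotically standard normal only in the domain of attraction of the normal law. Their argument uses the invariance of the statistic under permutations, which a lag-window statistic lacks. Moreover, a dependent path can make brief, very high excursions that affect $\sigma_n$ and leave no trace in $S_n$. We show that exact coverage rules out both such excursions and dominant jumps. This reduces the problem to one about Lévy processes, to which the moment computation of [7] can be adapted.

The results are stated in Section 2, which ends with an application to the independence sampler. The longer proofs are in Section 3, and two facts on Lévy processes are proved in the Appendix.

### 1.1. Notation

The state space $(\mathsf X,\mathcal B)$ has a countably generated sigma-algebra. We write $\pi(f)=\int f\,d\pi$, $\bar f=f-\pi(f)$ and $\|\nu\|_{\rm tv}=\sup_{|f|\le1}|\nu(f)|$. Convergence in distribution is denoted by $\Rightarrow$, and $Z_0,Z_1,\dots$ are i.i.d. $\mathbf N(0,1)$. The symbol $\lesssim$ means inequality up to a constant.

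The norm of $L^p[0,1]$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. For a Lévy process $L$, we write $L^\circ(t)=L(t)-tL(1)$, $0\le t\le1$, for its bridge and $[L]$ for its quadratic variation on $[0,1]$. Standard Brownian motion is denoted by $W$.

## 2. Monte Carlo confidence intervals for ergodic Markov chains

Let $P$ be a Markov kernel with invariant distribution $\pi$. Reversibility is assumed only where stated. We keep the ergodicity assumption of [1].

**A1** For $\pi$-almost every $x$, $\|P^n(x,\cdot)-\pi\|_{\rm tv}\to0$.

The chain $\{X_n,n\ge0\}$ may start from any distribution $\mu$ with $\|\mu P^n-\pi\|_{\rm tv}\to0$. This includes $\pi$ and every point at which the limit in A1 holds. Throughout, $h:\mathsf X\to\mathbb R$ is $\pi$-integrable and not $\pi$-almost everywhere constant. We set $S_0=0$, $S_k=\sum_{j=1}^k\bar h(X_j)$ and $\hat\pi_n(h)=n^{-1}\sum_{j=1}^nh(X_j)$.

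### 2.1. Confidence intervals for $\pi(h)$

Given a window $w$, define
$$
\sigma_n^2=\frac1n\sum_{i,j=1}^n w\Big(\frac{i-j}n\Big)\big(h(X_i)-\hat\pi_n(h)\big)\big(h(X_j)-\hat\pi_n(h)\big),\qquad \mathbf T_n=\frac{S_n}{\sigma_n\sqrt n},
$$
with $0/0=0$ and $x/0=\pm\infty$ for $x\ne0$. Let $v(t)=\int_0^1w(t-u)\,du$ and
$$
\phi(s,t)=w(s-t)-v(s)-v(t)+\int_0^1v(u)\,du,\qquad s,t\in[0,1].
$$

**A2** The function $w:[-1,1]\to\mathbb R$ is even and absolutely continuous, and $w'$ has bounded variation. The kernel $\phi$ is positive semidefinite and not identically zero.

**Remark 1.** A2 includes the windows allowed in [1], which are $C^2$ on $(-1,1)$. For such a window $-w''(s-t)=\partial_s\partial_t\phi(s,t)$ is positive semidefinite, so $|w''|\le-w''(0)$. A2 also includes the Bartlett windows $w_b(u)=(1-|u|/b)_+$, $0<b\le1$, which correspond to the bandwidth $bn$.

Let $\{\alpha_i,i\in\mathsf I\}$, $\mathsf I\subseteq\{1,2,\dots\}$, be the positive eigenvalues of $\phi$, and put
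$$
\mathbf T_w=Z_0\Big/\Big(\sum_{i\in\mathsf I}\alpha_iZ_i^2\Big)^{1/2}.
$$
If $t_{1-\alpha/2}$ denotes the $(1-\alpha/2)$-quantile of $\mathbf T_w$, the fixed-b interval is
$$
\hat\pi_n(h)\pm t_{1-\alpha/2}\,\sigma_n/\sqrt n.\tag{1}
$$
Our main result is the following.

**Theorem 2.1.** *Assume A1. The following statements are equivalent.*

(i) *$\mathbf T_n\Rightarrow\mathbf T_w$ for every window $w$ satisfying A2.*

(ii) *For all $b$ in some sequence decreasing to zero, and all $\alpha\in(0,1)$, the coverage probability of (1) with the window $w_b$ tends to $1-\alpha$.*

(iii) *There is a sequence $B_n\to\infty$ such that*
$$
S_n/B_n\Rightarrow\mathbf N(0,1)\tag{2}
$$
*and, for every $\varepsilon>0$,*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\frac1{nB_n^2}\sum_{k<n}S_k^2\,\mathbf 1\{|S_k|>KB_n\}>\varepsilon\Big)=0.\tag{3}
$$

*Under* (iii), *for every window satisfying A2,*
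$$
\Big(\frac{S_n}{B_n},\frac{n\sigma_n^2}{B_n^2}\Big)\Rightarrow\Big(Z_0,\sum_{i\in\mathsf I}\alpha_iZ_i^2\Big).\tag{4}
$$

**Proof.** See Section 3.1. ∎

The sequence $B_n$ does not enter the interval (1) and need not be known. A first consequence is that reversibility is unnecessary when the variance grows at most linearly.

**Corollary 2.2.** *Assume A1. Suppose that $\operatorname{Var}_\pi(S_n)=O(n)$ and $S_n/\sqrt n\Rightarrow\mathbf N(0,\sigma^2)$ with $\sigma>0$. Then* (i)–(iii) *hold.*

**Proof.** By the coupling (5) below we may take the chain stationary. Put $Y_n(t)=S_{\lfloor nt\rfloor}/(\sigma\sqrt n)$ and $Y_n^m(t)=Y_n(\lfloor mt\rfloor/m)$. Then $\mathbb E\|Y_n-Y_n^m\|^2\lesssim 1/m+1/n$. For fixed $m$ the variables $\|Y_n^m\|_\infty$ are tight. On the event $\|Y_n^m\|_\infty\le K$ we have $\int_0^1Y_n^2\mathbf 1\{|Y_n|>2K\}\le4\|Y_n-Y_n^m\|^2$. Letting $n$, $K$ and $m$ tend to infinity in this order gives (3). ∎

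**Example 1.** Condition (3) does not follow from (2). Consider a chain with two base states, at which $h=1$ and $h=-1$. From either of them it draws an integer $J\ge1$ with $\mathbb P(J\ge j)=j^{-4/3}$, visits the states $(J,1),\dots,(J,2J)$ in order, and returns to a base state chosen by a fair coin. Let $h(j,i)=1$ for $i\le j$ and $h(j,i)=-1$ for $i>j$. The chain is irreducible, aperiodic and positive recurrent, and $\pi(h)=0$.

Start at a base state. Then $S_k$ is the sum of the coin tosses made so far, plus $H(X_k)$, where $H(j,i)=\min(i,2j-i)$ and $H=0$ at the base states. Since $H(X_n)=O_p(1)$, (2) holds with $B_n$ proportional to $\sqrt n$.

The largest $J$ among the excursions completed by time $n$ is at least of order $n^{3/4}$ in probability. Hence $n^{-1}\sum_{k<n}H(X_k)^2$ is at least of order $n^{5/4}$. For the window $w_1$ one has $n\sigma_n^2=2n^{-1}\sum_{k<n}(S_k-kS_n/n)^2$, so $\mathbf T_n\to0$ in probability.

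### 2.2. Reversible Markov chains

The behavior in Example 1 is impossible for a reversible chain. In that case there is also a converse for each individual window.

**Theorem 2.3.** *Assume A1, and let $P$ be reversible. Fix any window satisfying A2 and any positive sequence $B_n$. The following statements are equivalent.*

(a) $S_n/B_n\Rightarrow\mathbf N(0,1)$.

(b) $n\sigma_n^2/B_n^2\Rightarrow\sum_{i\in\mathsf I}\alpha_iZ_i^2$ *and* $\mathbf T_n\Rightarrow\mathbf T_w$.

*Moreover,* (a) *implies that $B_n\to\infty$ and that (3) holds. Hence statements* (i) *and* (ii) *of Theorem 2.1 hold if and only if* (a) *holds for some sequence $B_n$.*

**Proof.** See Section 3.2. ∎

**Remark 2.** Theorem 2.2 of [1] is the implication (a)⇒(b) in the case $h\in L^2(\pi)$ and $B_n^2=n\sigma_P^2(h)$, where (a) is the theorem of Kipnis and Varadhan [11].

### 2.3. Non-Gaussian limits

When the limit of $S_n/B_n$ is not normal, the quantiles in (1) have to be changed. One can estimate them by subsampling (Politis and Romano [17], Romano and Wolf [18]).

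Choose integers $\ell=\ell_n\to\infty$ with $\ell/n\to0$, and cut the run into $\lfloor n/\ell\rfloor$ disjoint batches of length $\ell$. Compute $\mathbf T_\ell$ on each batch, with $\hat\pi_n(h)$ in place of $\pi(h)$, and let $\hat t_p$ be the empirical $p$-quantile of these values. McElroy and Politis [15] and Bai, Taqqu and Zhang [3] study procedures of this kind, with a functional limit theorem assumed in [3]. Here convergence of $S_n/B_n$ is enough.

**Theorem 2.4.** *Assume A1–A2, and let $P$ be reversible. Suppose that $S_n/B_n$ has a nondegenerate limit law for some positive sequence $B_n$. Then this law is strictly stable with index $\gamma\in[1,2]$, and $\mathbf T_n$ converges to a random variable $\mathbf T$ with a continuous distribution function. Furthermore:*

(a) *If $\gamma<2$, then $\mathbb E\log|\mathbf T|>\mathbb E\log|\mathbf T_w|$. Consequently, for some $\alpha$ the limiting coverage of (1) is strictly less than $1-\alpha$.*

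(b) *If $\gamma>1$, then for every $\alpha\in(0,1)$ the interval*
$$
\big[\hat\pi_n(h)-\hat t_{1-\alpha/2}\,\sigma_n/\sqrt n,\ \ \hat\pi_n(h)-\hat t_{\alpha/2}\,\sigma_n/\sqrt n\big]
$$
*covers $\pi(h)$ with probability tending to $1-\alpha$.*

**Proof.** See Section 3.3. ∎

**Remark 3.** For a reversible chain, convergence of $\mathbf T_n$ to $\mathbf T_w$ for a single window thus implies a central limit theorem in two cases: when $\sigma_n^2$ also converges as in Theorem 2.3(b), and when $S_n/B_n$ has a nondegenerate limit. We do not know whether one window suffices with no further assumption.

### 2.4. Example: the independence sampler

Consider the independence Metropolis–Hastings sampler with target density $e^{-x}$ and proposal density $\theta e^{-\theta x}$ on $[0,\infty)$. For $\theta\ge2$ this is a standard example of slow mixing (Roberts [19]). Take $h=\mathbf 1_{[0,c]}$ with $c>0$. The criterion of Deligiannidis and Lee [6] gives $\sigma_P^2(h)=\infty$, so the theorem of [1] does not apply.

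**Proposition 2.5.** *If $\theta=2$, then $S_n/\sqrt{n\log n}$ has a nondegenerate centered normal limit. If $\theta>2$ and $\gamma=\theta/(\theta-1)$, then $S_n/n^{1/\gamma}$ has a nondegenerate $\gamma$-stable limit.*

**Proof.** See Section 3.4. ∎

For $\theta=2$ the interval (1) is therefore asymptotically exact without modification. For $\theta>2$ it undercovers at some level, whatever the window. The interval of Theorem 2.4(b) is asymptotically exact for all $\theta\ge2$.

## 3. Proofs

### 3.1. Proof of Theorem 2.1

We first write $n\sigma_n^2$ as a continuous function of the path in $L^2[0,1]$. We then identify the possible limits of the path, which gives sufficiency. Necessity is proved last.

The laws of $\{h(X_k),k\ge r\}$ under $\mu$ and under $\pi$ merge in total variation as $r\to\infty$. The two sequences can therefore be coupled so that they agree from some finite time on (Thorisson [21], Chapter 4; the same device is used in [1]). If $S_k'$ denotes the stationary partial sums, then
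$$
\sup_k|S_k-S_k'|<\infty\quad\text{a.s.}\tag{5}
$$
So (3), and all our limit statements involving a norming $B_n\to\infty$, do not depend on $\mu$. From now on the chain is stationary unless we say otherwise.

By A1, $\beta(r)=\int\|P^r(x,\cdot)-\pi\|_{\rm tv}\,\pi(dx)\to0$. By the Markov property, the joint law of $\{X_j,j\le k\}$ and $\{X_j,j\ge k+r\}$ is within $\beta(r)$, in total variation, of the product of its marginals. We refer to this as *mixing*.

#### 3.1.1. The estimator as a quadratic form

Extend $f\in L^2[0,1]$ by zero to $\mathbb R$ and put
$$
Q(f)=-\int_{(-1,1)}\Big(\int f(t)f(t+u)\,dt\Big)dw'(u).
$$
This is a continuous quadratic form. We write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form. For the window $w_b$ it is
$$
Q_b(f)=\frac1b\int_{\mathbb R}\big(f(t+b)-f(t)\big)^2dt.\tag{6}
$$
For $s,t\in[0,1]$, let $R_n(t)=S_{\lfloor nt\rfloor}-\lfloor nt\rfloor S_n/n$ and $f_s(t)=\mathbf 1\{t\ge s\}-t$.

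**Lemma 3.1.** *Under A2, $Q\ge0$, $n\sigma_n^2=Q(R_n)$ and $Q(f_s,f_t)=\phi(s,t)$. The pair $(W(1),Q(W^\circ))$ has the law of $(Z_0,\sum_i\alpha_iZ_i^2)$.*

**Proof.** Let $\rho$ be a finite signed measure on $[0,1]$ of total mass zero, and let $f(t)=\rho([0,t])$. Then
$$
Q(f)=\iint w(s-t)\,\rho(ds)\rho(dt)=\iint\phi(s,t)\,\rho(ds)\rho(dt).\tag{7}
$$
If $\rho$ has a square-integrable density, this follows from two integrations by parts. The general case follows by smoothing $\rho$, since $w$ is continuous.

Such functions $f$ are dense in $L^2[0,1]$, so $Q\ge0$. The two identities come from the choices $\rho=\sum_i(h(X_i)-\hat\pi_n(h))\delta_{i/n}$ and, after polarization, $\rho=\delta_s-\mathrm{Leb}$.

The operator $\phi$ annihilates constants. Let $1,\Psi_1,\Psi_2,\dots$ be an orthonormal basis of eigenfunctions. Then $W^\circ(t)=\sum_j(\int\Psi_j\,dW)\int_0^t\Psi_j$, with convergence in mean square in $L^2[0,1]$. The coefficients are standard normal, independent of each other and of $W(1)$. Apply (7) to the partial sums and pass to the limit. ∎

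#### 3.1.2. Lévy limits along subsequences

Given $B_n$, write $Y_n(t)=S_{\lfloor nt\rfloor}/B_n$ for $t\ge0$. The next lemma is a version along subsequences of a classical blocking argument (Ibragimov and Linnik [8], Chapter 18).

**Lemma 3.2.** *Suppose that, along a subsequence, $B_n\to\infty$ and $S_n/B_n\Rightarrow Y$. Then $Y$ has the law of $L(1)$ for a Lévy process $L$. Along the subsequence, $S_{k_n}/B_n\Rightarrow L(t)$ whenever $k_n\le n$ and $k_n/n\to t$, and the finite-dimensional distributions of $Y_n$ on $[0,1]$ converge to those of $L$.*

**Proof.** Let $\chi_k(u)=\mathbb Ee^{iuS_k/B_n}$, and fix $I=[-c,c]$. For $u\in I$ and any function $F$ of $X_0,\dots,X_j$ with $|F|\le1$,
$$
\big|\mathbb E\big[Fe^{iu(S_{j+k}-S_j)/B_n}\big]-\chi_k(u)\,\mathbb EF\big|\le\eta_n,\tag{8}
$$
where
$$
\eta_n=\inf_r\Big\{\beta(r)+2\,\mathbb E\Big[2\wedge \frac c{B_n}\sum_{i=1}^r|\bar h(X_i)|\Big]\Big\}\to0.
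$$
To see this, delete the first $r\wedge k$ terms of $S_{j+k}-S_j$ and use mixing. In particular $|\chi_{j+k}-\chi_j\chi_k|\le\eta_n$ on $I$.

Suppose first that the characteristic function of $Y$ has no zero on $I$, and let $\psi$ be its continuous logarithm. Since $|\chi_n|\le|\chi_k|+\eta_n$, there is $\delta>0$ such that $|\chi_k|\ge\delta$ on $I$ for all $k\le n$, once $n$ is large. Let $\psi_k$ be the continuous logarithm of $\chi_k$ with $\psi_k(0)=0$. For $j+k\le n$ we have $|e^{\psi_j+\psi_k-\psi_{j+k}}-1|\le\eta_n/\delta$. By continuity in $u$, for large $n$,
$$
|\psi_j+\psi_k-\psi_{j+k}|\le\varepsilon_n:=2\eta_n/\delta.
$$

Put $d_k=\psi_k-(k/n)\psi_n$ and $D=\max_{k\le n}|d_k|$. If $k\le n/2$, then $2|d_k|\le D+\varepsilon_n$. If $k>n/2$, then $|d_k|\le|d_{n-k}|+\varepsilon_n$, because $d_n=0$. Thus $D\le D/2+3\varepsilon_n/2$, that is, $D\le3\varepsilon_n$. Since $\psi_n\to\psi$ on $I$,
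$$
\max_{k\le n}\big|\chi_k(u)-e^{(k/n)\psi(u)}\big|\to0,\qquad u\in I.\tag{9}
$$

This holds for small $c$, so $S_{\lfloor n/m\rfloor}/B_n$ is tight for each $m$. By (8), any of its limit laws is an $m$th convolution root of the law of $Y$. Hence $Y$ is infinitely divisible, its characteristic function has no zero, and (9) holds for every $c$. The conclusions follow from (9) and (8). ∎

Arguing by subsequences, we obtain the following consequence:
$$
\text{if } B_n\to\infty \text{ and } \{S_n/B_n\} \text{ is tight, then } \{S_k/B_n:k\le n\} \text{ is tight.}\tag{10}
$$
By stationarity the range $k\le n$ can be enlarged to $k\le Cn$ for any fixed $C$.

The next lemma upgrades Lemma 3.2 to convergence in $L^2[0,1]$, in the manner of Cremers and Kadelka [5].

**Lemma 3.3.** *In the setting of Lemma 3.2, suppose that (3) holds along the subsequence. Then $(Y_n(1),Y_n)\Rightarrow(L(1),L)$ in $\mathbb R\times L^2[0,1]$. For every window satisfying A2,*
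$$
\big(S_n/B_n,\ n\sigma_n^2/B_n^2\big)\Rightarrow\big(L(1),Q(L^\circ)\big).\tag{11}
$$

**Proof.** Write $y_{(K)}=(-K)\vee y\wedge K$ and $f^m(t)=f(\lfloor mt\rfloor/m)$. By Lemma 3.2,
$$
\big(Y_n(1),(Y_n^m)_{(K)}\big)\Rightarrow\big(L(1),(L^m)_{(K)}\big).
$$
The right side tends almost surely to $(L(1),L)$ as $m\to\infty$ and then $K\to\infty$. The same lemma gives
$$
\limsup_n\mathbb E\big\|(Y_n)_{(K)}-(Y_n^m)_{(K)}\big\|^2\le\sup_{t\le1/m}\mathbb E\big[4K^2\wedge L(t)^2\big],
$$
which tends to zero as $m\to\infty$. Finally, $\|Y_n-(Y_n)_{(K)}\|^2$ is bounded by the random variable in (3). This proves the first claim.

Since $|R_n(t)/B_n-Y_n(t)+tY_n(1)|\le|Y_n(1)|/n$, (11) follows from Lemma 3.1 and the continuity of $Q$. ∎

Under (iii), Lemma 3.3 applies with $L=W$. Together with Lemma 3.1 it gives (4), and hence (i). Since $\mathbf T_w$ has a continuous law, (i) implies (ii).

#### 3.1.3. Necessity

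Assume (ii). Below, $b$ and $b'$ belong to the given sequence and are at most $1/25$. Write $\mathbf T_{n,b}$ and $\mathbf T_b$ for $\mathbf T_n$ and $\mathbf T_w$ when $w=w_b$. The hypothesis, and Lemma A.1 applied to $W$, give
$$
|\mathbf T_{n,b}|\Rightarrow|\mathbf T_b|\quad(n\to\infty),\qquad|\mathbf T_b|\Rightarrow|Z_0|\quad(b\to0).\tag{12}
$$

*Step 1: $|S_n|\to\infty$ in probability.* In this step the initial law is $\mu$. Let $D(t)=R_n(t+b)-R_n(t)$. By (6), for $n>4$,
$$
4b\,Q_b(R_n)\ge\int\big(D(t+1/n)-D(t)\big)^2dt\ge\int_0^{1/4}1\wedge\big(h(X_{\lfloor nt+nb\rfloor+1})-h(X_{\lfloor nt\rfloor+1})\big)^2dt.
$$
For almost every $(t,t')$, the four states that appear at $t$ and $t'$ have a joint law converging in total variation to $\pi^{\otimes4}$. Computing the first two moments shows that the last integral converges in probability to
$$
c_0=\tfrac14\iint1\wedge(h(x)-h(y))^2\,\pi(dx)\pi(dy)>0.
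$$
Therefore $\limsup_n\mathbb P(|S_n|\le K)\le\mathbb P(|\mathbf T_b|\le K\sqrt{8b/c_0})$ for every $K$. The right side tends to zero with $b$, which proves the claim.

Under the coupling (5), the numerator and the denominator of $1/|\mathbf T_{n,b}|=Q_b(R_n)^{1/2}/|S_n|$ change by $O_p(1)$. As $|S_n|\to\infty$ in probability, (12) also holds for the stationary chain, to which we now return.

*Step 2: a norming that makes $S_n$ tight.* For $0\le k\le l\le n$ put
$$
N(k,l)=|S_l-S_k|+\Big(\frac1n\sum_{k\le i<l}(S_i-S_k)^2\Big)^{1/2}.
$$
The triangle inequality gives $N(k,l)\le2N(k,k')+N(k',l)$ for $k\le k'\le l$. Let $B_n$ be the least $B$ such that $\mathbb P(N(0,k)\le B)\ge1/2$ for all $k\le n$. By Step 1, $B_n\to\infty$.

Suppose that $S_n/B_n$ is not tight. Then, along a subsequence, $\mathbb P(|S_n|>\lambda_n)\ge\kappa>0$ with $\lambda_n/B_n\to\infty$. Fix $b$, then $b'\le b^3$, then an integer $m>2/b'$. Put $k_j=\lfloor jn/m\rfloor$ and $\xi_j=S_{k_j}-S_{k_{j-1}}$, so that $\sum_{j=1}^m\mathbb P(|\xi_j|>\lambda_n/m)\ge\kappa$. Define
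$$
E_j=\big\{|\xi_j|>\lambda_n/m,\ \ N(0,k_{j-1})\le3B_n,\ \ N(k_j,n)\le3B_n\big\}.
$$

Fix $r$. Each of the events $\{N(0,k_{j-1}-r)\le B_n\}$ and $\{N(k_j+r,n)\le B_n\}$ has probability at least $1/2$. (The first is omitted when $j=1$, and the second when $j=m$.) The values of $N$ over the two gaps of length $r$ are at most $B_n$ with probability tending to one. By mixing,
$$
\mathbb P(E_j)\ge\tfrac14\mathbb P(|\xi_j|>\lambda_n/m)-2\beta(r)-o(1).
$$

On $E_j$ we have $S_{k_{j-1}}/S_n=o(1)$ and $S_{k_j}/S_n=1+o(1)$. In addition, the function $S_{\lfloor nt\rfloor}/S_n$ is within $o(1)$ in $L^2$ of $0$ on $[0,k_{j-1}/n)$, and of $1$ on $[k_j/n,1)$. All these error bounds are deterministic.

It follows that the events $E_j$ are disjoint for large $n$. For adjacent indices, compare the values at the common endpoint. For other pairs, compare the paths on a block in between. Since $r$ is arbitrary, $\liminf\mathbb P(\bigcup_jE_j)\ge\kappa/4$.

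On $E_j$, with $s=k_j/n$,
$$
R_n/S_n=f_s+e+o(1)\quad\text{in }L^2[0,1],
$$
where the random function $e$ vanishes outside an interval of length less than $b'$. By (6), $Q_b(e)=2\|e\|^2/b$ and $Q_{b'}(e)=2\|e\|^2/b'$. For the window $w_b$ we have $0\le v\le b$, so $Q_b(f_s)=\phi(s,s)\in[1-2b,1+b]$, and likewise for $b'$. We now use the triangle inequality for the seminorms $Q_b^{1/2}$ and $Q_{b'}^{1/2}$. For large $n$:

- if $\|e\|\le b$, then $\big|1/|\mathbf T_{n,b}|-1\big|\le2b+\sqrt{2b}+o(1)\le4\sqrt b$;
- if $\|e\|>b$, then $1/|\mathbf T_{n,b'}|\ge\sqrt{2/b}-2\ge1/\sqrt b$.

Consequently
$$
\kappa/4\le\mathbb P\big(\big|1/|\mathbf T_b|-1\big|\le4\sqrt b\big)+\mathbb P\big(|\mathbf T_{b'}|\le\sqrt b\big).
$$
By (12) the right side tends to zero with $b$. This contradiction shows that $S_n/B_n$ is tight.

*Step 3: condition (3).* Fix $b$, and partition $[0,1)$ into finitely many intervals of length at most $b/2$. Let $I=[s,s')$ be one of them. For $t\in I$ put
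$$
y(t)=Y_n(t)-Y_n(s),\qquad \tilde y(t)=Y_n(t+b)-Y_n(s+b).
$$
Let $\omega$ be the random probability measure on $I$ with density proportional to $y^2\mathbf 1\{|y|>4K\}$, with $\omega=0$ if this function vanishes almost everywhere. The paths $y$ and $\tilde y$ depend on parts of the chain at least $nb/2$ steps apart. By mixing,
$$
\mathbb E\,\omega\{t:|\tilde y(t)|>K\}\le\max_{k\le n}\mathbb P(|S_k|>KB_n)+\beta(\lfloor nb/2\rfloor).
$$
In view of (10), with probability tending to one as $n\to\infty$ and then $K\to\infty$, every interval of the partition satisfies
$$
\omega\{|\tilde y|>K\}\le\tfrac12,\qquad|Y_n(s)|+|Y_n(s+b)|+2|Y_n(1)|\le K.
$$

Work on this event. At a point $t\in I$ where $|y(t)|>4K$ and $|\tilde y(t)|\le K$,
$$
|R_n(t+b)-R_n(t)|/B_n\ge|y(t)|-2K\ge|y(t)|/2.
$$
Such points carry at least half of $\int_Iy^2\mathbf 1\{|y|>4K\}$. Also, $Y_n^2\mathbf 1\{|Y_n|>5K\}\le2y^2\mathbf 1\{|y|>4K\}$ on $I$. Summing over the partition and using (6), we get
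$$
\int_0^1Y_n^2\mathbf 1\{|Y_n|>5K\}\,dt\le16\,b\,Q_b(R_n)/B_n^2.
$$
When $|\mathbf T_{n,b}|>b^{1/4}$, the right side is at most $16\sqrt b\,Y_n(1)^2$. The double limit in (3) is therefore at most
$$
\mathbb P\big(|\mathbf T_b|\le b^{1/4}\big)+\limsup_n\mathbb P\big(16\sqrt b\,Y_n(1)^2>\varepsilon\big).
$$
By (12) and Step 2 this tends to zero with $b$. So (3) holds.

*Step 4: the limit is normal.* Take a subsequence along which $S_n/B_n$ converges, and let $L$ be the Lévy process of Lemma 3.2. It is not identically zero. Otherwise Lemmas 3.2 and 3.3 would give $\min_{k\le n}\mathbb P(N(0,k)\le B_n/2)\to1$, contrary to the choice of $B_n$.

Let $O$ be a relatively open interval of $[0,\infty]$. The set $\tilde O=\{(u,d)\ne(0,0):|u|/d\in O\}$ is open in $\mathbb R\times[0,\infty)$. By (11), (12) and the portmanteau theorem,
$$
\mathbb P\big((L(1),Q_b(L^\circ)^{1/2})\in\tilde O\big)\le\mathbb P(|\mathbf T_b|\in O).
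$$
Let $b\to0$. Lemma A.1 and a second use of the portmanteau theorem give
$$
\mathbb P\big((L(1),[L]^{1/2})\in\tilde O\big)\le\mathbb P(|Z_0|\in O).\tag{13}
$$

Suppose that $\mathbb P([L]=0)>0$. Then $L$ is a compound Poisson process plus a drift. If the drift is nonzero, $|L(1)|/[L]^{1/2}$ has an atom at $\infty$. If the drift is zero, the event of exactly one jump gives an atom at $1$. Both are excluded by (13).

Hence $[L]>0$ almost surely. Now (13) compares two probability measures, so they are equal, and $|L(1)|/[L]^{1/2}$ has the law of $|Z_0|$. By Lemma A.2, $L$ has the law of $cW$ with $c>0$.

Thus $S_n/B_n$ is tight and all its limit laws are nondegenerate centered normal laws. Let $c_n$ be a median of $|S_n|/B_n$ divided by the median of $|Z_0|$. Along any subsequence with limit $\mathbf N(0,c^2)$ we have $c_n\to c$. So $c_n$ is eventually bounded away from $0$ and $\infty$, and the norming $c_nB_n$ satisfies (2) and (3). This proves (iii). ∎

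### 3.2. Proof of Theorem 2.3

Let $P$ be reversible. Put $g(x,y)=(\bar h(x)+\bar h(y))/2$ and
$$
A_k=\sum_{j=1}^kg(X_{j-1},X_j)=S_k+\tfrac12\big(\bar h(X_0)-\bar h(X_k)\big).\tag{14}
$$
Let $\tau$ be independent of the chain, with $\mathbb P(\tau=k)=p(1-p)^k$ for $k\ge0$ and $p=1/(n+1)$.

The next inequality combines Lévy's argument with medians and the forward–backward cancellation of Lyons and Zheng [13]. Related inequalities involving moments are given in [12].

**Lemma 3.4.** *For $\lambda>0$, $\ \mathbb P(\max_{k\le n}|A_k|>2\lambda)\le4e\,\mathbb P(|A_\tau|>\lambda)$.*

**Proof.** Let $m(x)$ be the least median of $A_\tau$ for the chain started at $x$. Consider the first $k$ with $|A_k+m(X_k)|>\lambda$. Given the path up to $k$ and the event $\tau\ge k$, the increment $A_\tau-A_k$ has median $m(X_k)$. Hence $|A_\tau|>\lambda$ with conditional probability at least $1/2$, and
$$
\mathbb P\big(\max_{k\le\tau}|A_k+m(X_k)|>\lambda\big)\le2\,\mathbb P(|A_\tau|>\lambda).
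$$
Reversing the path $(X_0,\dots,X_\tau)$ preserves its law, and $g$ is symmetric. So the same bound holds for $\max_{k\le\tau}|A_\tau-A_k+m(X_k)|$.

If both maxima are at most $\lambda$, subtraction gives $|2A_k-A_\tau|\le2\lambda$ for all $k\le\tau$. The case $k=0$ gives $|A_\tau|\le2\lambda$, and then $|A_k|\le2\lambda$ for all $k\le\tau$. To conclude, note that $\tau$ is independent of the chain and $\mathbb P(\tau\ge n)\ge1/e$. ∎

We also need a lower bound on the norming. Along the full sequence it follows from Theorem 2.6 of [4], where characteristic functions at a geometric time are also used. We need it along subsequences.

**Lemma 3.5.** *There is no subsequence along which $S_n/\sqrt n\to0$ in probability.*

**Proof.** Suppose there is one. By Lemma 3.2 and stationarity, $\max_{k\le Cn}\mathbb P(|S_k|>\varepsilon\sqrt n)\to0$ for all $C$ and $\varepsilon$. With (14) this gives $A_\tau/\sqrt n\to0$ in probability.

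Let $u_n(x)=\mathbb E_xe^{iA_\tau/\sqrt n}$ and $\zeta_n=e^{ig(X_0,X_1)/\sqrt n}$. Since $|u_n|\le1$ and $\pi(u_n)\to1$, we have $u_n\to1$ in $L^2(\pi)$. Conditioning on the first step gives $u_n(X_0)=p+(1-p)\mathbb E[\zeta_nu_n(X_1)\mid X_0]$. Expanding the square, and using $p/(1-p)=1/n$, we find
$$
\mathbb E|\zeta_nu_n(X_1)-u_n(X_0)|^2=\frac2n\big(\operatorname{Re}\pi(u_n)-\pi(|u_n|^2)\big)=o(1/n).
$$
By reversibility the same holds with $X_0$ and $X_1$ interchanged. Now
$$
(\zeta_n^2-1)u_n(X_0)=\zeta_n\big(\zeta_nu_n(X_0)-u_n(X_1)\big)+\big(\zeta_nu_n(X_1)-u_n(X_0)\big).
$$
After multiplication by $\sqrt n$, the right side tends to zero in $L^2$, while the left side tends to $2ig(X_0,X_1)$ in probability. So $g(X_0,X_1)=0$ almost surely. Then $h(X_{2r})=h(X_0)$ almost surely for all $r$, and mixing forces $h$ to be $\pi$-almost everywhere constant. This is a contradiction. ∎

**Lemma 3.6.** *Suppose that $S_n/B_n$ converges in distribution along a subsequence. Then, along that subsequence, $B_n\to\infty$ and (3) holds. Hence (11) holds as well.*

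**Proof.** Lemma 3.5 gives $\liminf B_n/\sqrt n>0$. By (10) and (14), $A_\tau/B_n$ is tight. By Lemma 3.4, so is $\max_{k\le n}|A_k|/B_n$. Since $h$ is integrable,
$$
\frac1n\sum_{k<n}\bar h(X_k)^2\le\max_{k<n}|\bar h(X_k)|\cdot\frac1n\sum_{k<n}|\bar h(X_k)|=o_p(n).
$$
Thus $n^{-1}\sum_{k<n}(S_k-A_k)^2=o_p(B_n^2)$. If $|A_k|\le KB_n$ and $|S_k|>2KB_n$, then $S_k^2\le4(S_k-A_k)^2$. This gives (3). ∎

Lemma 3.6 and Theorem 2.1 prove (a)⇒(b) and the last assertions of Theorem 2.3.

For the converse we represent $Q(L^\circ)$ by stochastic integrals. Write $Q(f)=\langle f,Mf\rangle$ with $M$ a bounded positive operator, and let $g_1,g_2,\dots$ be the images of an orthonormal basis under $M^{1/2}$. Then $Q(f)=\sum_j\langle f,g_j\rangle^2$. Put
$$
G_j(s)=\langle f_s,g_j\rangle=\int_s^1g_j(t)\,dt-\int_0^1tg_j(t)\,dt.
$$
Each $G_j$ is continuous with integral zero. Integration by parts gives $\langle L^\circ,g_j\rangle=\int_0^1G_j\,dL$. Hence
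$$
Q(L^\circ)=\sum_j\Big(\int_0^1G_j\,dL\Big)^2,\qquad\sum_j\|G_j\|^2=\int_0^1\phi(s,s)\,ds\in(0,\infty).\tag{15}
$$
We number the functions so that $G_1\ne0$.

Assume (b). Then $S_n/B_n$ is tight. Take a convergent subsequence, with associated Lévy process $L$. By Lemma 3.6, $Q(L^\circ)$ has the law of $\sum_i\alpha_iZ_i^2$. Since $\sum_i\alpha_i<\infty$, (15) shows that $\xi=\int G_1\,dL$ satisfies $\mathbb Ee^{\delta\xi^2}<\infty$ for some $\delta>0$.

An infinitely divisible law with this property has zero Lévy measure (Sato [20], Theorem 26.1). If $\nu$ is the Lévy measure of $L$, that of $\xi$ is the image of $ds\,\nu(dx)$ under $(s,x)\mapsto xG_1(s)$, restricted to $\mathbb R\setminus\{0\}$. Hence $\nu=0$, and $L(t)=cW(t)+at$ with $c\ge0$.

The law of $Q(L^\circ)$ forces $c=1$. Then $\mathbf T_n\Rightarrow(Z_0+a)/(\sum_i\alpha_iZ_i^2)^{1/2}$ along the subsequence, and $\mathbb P(\mathbf T_w>0)=1/2$ forces $a=0$. Every limit law of $S_n/B_n$ is therefore $\mathbf N(0,1)$, which is (a). ∎

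### 3.3. Proof of Theorem 2.4

By Lemma 3.6, (11) holds along the full sequence. Let $k_n\le n$ with $k_n/n\to t\in(0,1]$. Then $S_{k_n}/B_n\Rightarrow L(t)$ and $S_{k_n}/B_{k_n}\Rightarrow L(1)$. By convergence of types, $B_{k_n}/B_n\to c(t)\in(0,\infty)$, and $L(t)$ has the law of $c(t)L(1)$.

So $L$ is strictly stable with some index $\gamma$, we have $c(t)=t^{1/\gamma}$, and $B_n$ is regularly varying with index $1/\gamma$. The ergodic theorem gives $B_n=o(n)$, hence $\gamma\ge1$.

The variable $\int G_1\,dL$ is nondegenerate and stable, so $Q(L^\circ)>0$ almost surely by (15). Therefore
$$
\mathbf T_n\Rightarrow\mathbf T=L(1)/Q(L^\circ)^{1/2}.
$$

If $\gamma=2$, the law of $\mathbf T$ is that of $\mathbf T_w$, which is continuous. Let $\gamma<2$ and fix $t\ge0$. Condition on the times $s_i$ of the jumps of modulus greater than $\varepsilon$, and on the process with these jumps removed. Their sizes $x_i$ have a joint density.

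By Lemma 3.1, $L(1)^2-t^2Q(L^\circ)$ is a polynomial in these sizes, in which $x_ix_j$ has coefficient $2(1-t^2\phi(s_i,s_j))$ for $i\ne j$. Because $\iint\phi=0$, the set $\{\phi\le0\}$ has positive measure. The number of jumps tends to infinity as $\varepsilon\to0$, so the polynomial is nonzero with probability tending to one. A nonzero polynomial vanishes only on a null set. Hence $\mathbb P(|\mathbf T|=t)=0$.

*Proof of* (a). Write $\mathbb Ee^{iuL(1)}=e^{\psi(u)}$, where $\psi(u)=-zu^\gamma$ for $u>0$ and $\operatorname{Re}z>0$. If $\xi$ has characteristic function $e^{-z'u^\gamma}$ for $u>0$, with $\operatorname{Re}z'>0$, Frullani's formula gives
$$
\mathbb E\log|\xi|-\mathbb E\log|L(1)|=\operatorname{Re}\int_0^\infty\big(e^{-zu^\gamma}-e^{-z'u^\gamma}\big)\frac{du}u=\frac1\gamma\log\frac{|z'|}{|z|}.\tag{16}
$$

Take $Z_1,Z_2,\dots$ independent of $L$. Put $G=\sum_jZ_jG_j$, which converges almost surely in $L^2[0,1]$, and $\xi=\sum_jZ_j\int G_j\,dL$. Given $L$, the variable $\xi$ is $\mathbf N(0,Q(L^\circ))$ by (15). Given $\{Z_j\}$, it is strictly stable with $z'=-\int_0^1\psi(G(s))\,ds$, and
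$$
\operatorname{Re}z'=\|G\|_\gamma^\gamma\operatorname{Re}z,\qquad|z'|\le\|G\|_\gamma^\gamma\,|z|.
$$
Also $|\langle G,G_1\rangle|/\|G_1\|_\infty\le\|G\|_\gamma\le\|G\|$, where $\langle G,G_1\rangle$ is nondegenerate normal. These bounds make all the logarithms below integrable.

Computing $\mathbb E\log|\xi|$ by each of the two conditionings, and using (16), we obtain
$$
\mathbb E\log|\mathbf T|\ge\mathbb E\log|Z_0|-\mathbb E\log\|G\|_\gamma.
$$
For $L=W$ the same computation is an equality:
$$
\mathbb E\log|\mathbf T_w|=\mathbb E\log|Z_0|-\mathbb E\log\|G\|.
$$

The function $G_1$ is continuous, nonzero and has integral zero. Hence $|G_1|$ is not constant, and $\|G_1\|_\gamma<\|G_1\|$. Since $G_1$ lies in the support of the law of $G$, we have $\|G\|_\gamma<\|G\|$ with positive probability. This proves the strict inequality. The statement on coverage follows from
$$
\mathbb E\log|\mathbf T|-\mathbb E\log|\mathbf T_w|=\int_0^\infty\big(\mathbb P(|\mathbf T_w|\le t)-\mathbb P(|\mathbf T|\le t)\big)\frac{dt}t.
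$$

*Proof of* (b). What remains is the usual subsampling argument [17]. With probability tending to one, the coupling (5) alters only the data in the first batch, and it changes $S_n$ by $O_p(1)$. We may therefore use the stationary chain.

Let $F$ be the distribution function of $\mathbf T$, and first center the batch statistics at $\pi(h)$. At any point $t$, their empirical distribution function has mean $\mathbb P(\mathbf T_\ell\le t)\to F(t)$. By mixing, its variance is at most $3/\lfloor n/\ell\rfloor+\beta(\ell)\to0$.

Centering at $\hat\pi_n(h)$ instead subtracts from the $j$th statistic the quantity
$$
\frac{\ell B_n}{nB_\ell}\cdot\frac{S_n}{B_n}\cdot\frac{B_\ell}{\sqrt\ell\,\sigma_{\ell,j}},
$$
where $\sigma_{\ell,j}^2$ is the estimator computed on batch $j$. The first factor tends to zero by regular variation, since $\gamma>1$. The other two are bounded in probability, uniformly in $j$. So for each $\varepsilon>0$, the fraction of batch statistics that move by more than $\varepsilon$ tends to zero in probability.

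As $F$ is continuous, the empirical distribution function converges to $F$ uniformly in probability, and $F(\hat t_p)\to p$ in probability. Finally, $F(\mathbf T_n)$ is asymptotically uniform, so $\mathbb P(\hat t_{\alpha/2}\le\mathbf T_n\le\hat t_{1-\alpha/2})\to1-\alpha$. ∎

### 3.4. Proof of Proposition 2.5

Let $\theta\ge2$, $\gamma=\theta/(\theta-1)$, $q(y)=\theta e^{-\theta y}$ and $V(x)=e^{(\theta-1)x}$. The sampler is reversible, irreducible and aperiodic, so A1 holds. From $x$, a proposal $y$ is accepted when a uniform variable is at most $V(y)/V(x)$. The overall acceptance probability is
$$
a(x)=\theta e^{-(\theta-1)x}-(\theta-1)e^{-\theta x},\qquad 1/V\le a\le\theta/V.
$$

When the uniform variable is at most $1/V(x)$, every proposal is accepted and the chain restarts from $q$. These restarts cut the path into i.i.d. tours of mean length $1/\pi(1/V)=\theta$.

A tour consists of sojourns of lengths $\tau_1,\tau_2,\dots$ at states $x_1,x_2,\dots$. Given $x_i$ and the past, $\tau_i$ is geometric with mean $1/a(x_i)$ and is independent of $r_i=\sum_{j>i}\tau_j$. The mean occupation measure of a tour is $\theta\pi$, so
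$$
\mathbb E\sum_if(x_i)=\theta\,\pi(af),\qquad f\ge0.\tag{17}
$$
Let $\tau_*=\max_i\tau_i$ and $\rho=\sum_i\tau_i-\tau_*$. We show that $\mathbb E\rho^\gamma<\infty$, so that the longest sojourn dominates the tour.

The function
$$
PV(x)-V(x)=\int q(y)\Big(1\wedge\frac{V(y)}{V(x)}\Big)\big(V(y)-V(x)\big)dy
$$
is bounded and tends to $-\theta$ as $x\to\infty$, by dominated convergence. Hence $PV\le V-1+C/V$ for some $C$. The expected sum of $1/V$ up to the next restart is at most one. Summing the drift inequality, we find that the expected remaining length of a tour from $y$ is at most $V(y)+C$. It follows that
$$
\mathbb E[r_i\mid x_i=x]\lesssim\int_0^\infty e^{-y}\big(V(x)\wedge V(y)\big)dy\le(1+x)e^{(\theta-2)x}.
$$
Now $\rho^2\le(\sum_i\tau_i)^2-\sum_i\tau_i^2=2\sum_i\tau_ir_i$ and $\gamma/2\le1$. By Jensen's inequality and (17),
$$
\mathbb E\rho^\gamma\le2\,\mathbb E\sum_i(\tau_ir_i)^{\gamma/2}\lesssim\int_0^\infty(1+x)\,e^{-\theta x+\gamma(2\theta-3)x/2}dx=\int_0^\infty(1+x)\,e^{-\gamma x/2}dx<\infty.
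$$

For integer $t$, let $N_t$ be the number of sojourns in a tour that are longer than $t$. By (17) and the substitution $u=t/V(x)$,
$$
\mathbb EN_t=\theta\,\pi\big(a(1-a)^t\big)\sim C't^{-\gamma}\quad\text{with }C'>0.
$$
Moreover
$$
0\le\mathbb EN_t-\mathbb P(\tau_*>t)=\mathbb E(N_t-1)_+\le t^{-\gamma}\,\mathbb E[\rho^\gamma;\rho>t]=o(t^{-\gamma}).
$$
Thus $\mathbb P(\tau_*>t)\sim C't^{-\gamma}$.

The sum of $\bar h$ over a tour has mean zero. It equals $-\pi(h)\tau_*+\zeta$, where $|\zeta|\le\rho+\max_i\tau_i\mathbf 1\{x_i\le c\}$. The last term is square-integrable by (17), so $\mathbb E|\zeta|^\gamma<\infty$.

Centered sums of $m$ copies of $\tau_*$ have a normal limit with norming $\sqrt{m\log m}$ if $\gamma=2$, and a $\gamma$-stable limit with norming $m^{1/\gamma}$ if $\gamma<2$. Centered sums of copies of $\zeta$ are negligible on these scales, by Chebyshev's inequality and by the Marcinkiewicz–Zygmund law, respectively. By renewal theory, the number of tours completed by time $n$ is $(1+o_p(1))n/\theta$, and the incomplete tours contribute $O_p(1)$. Anscombe's theorem for randomly indexed sums completes the proof. ∎

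## Appendix: Two facts on Lévy processes

**Lemma A.1.** *For every Lévy process $L$, $Q_b(L^\circ)\to[L]$ in probability as $b\to0$.*

**Proof.** By (6), $Q_b(L^\circ)$ is the average over $u\in(0,b)$ of the sum of squared increments of $L^\circ$ along the partition of $[0,1]$ by the points $u+kb$.

Suppose first that $L$ has bounded jumps. For a partition of mesh at most $b$, the sum of squared increments of $L$ equals $[L]+2\int H\,dL$, where $H_t$ is $L(t-)$ minus the value of $L$ at the preceding partition point. Since $\mathbb EH_t^2=O(b)$, the integral is $O(\sqrt b)$ in $L^2$. By the Cauchy–Schwarz inequality, replacing $L$ by $L^\circ$ changes the sum by $O(\sqrt b)$ in $L^1$. These bounds are uniform in $u$, so $Q_b(L^\circ)\to[L]$ in $L^1$.

A general Lévy process agrees on $[0,1]$, with probability arbitrarily close to one, with a Lévy process that has bounded jumps. ∎

The second lemma adapts the comparison of second and fourth moments in [7]. See Mason [14] for related results on triangular arrays.

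**Lemma A.2.** *Suppose that $[L]>0$ almost surely and that $|L(1)|/[L]^{1/2}$ has the law of $|Z_0|$. Then $L$ has the law of $cW$ for some $c>0$.*

**Proof.** Let $c^2$ be the Gaussian variance of $L$ and $\nu$ its Lévy measure. For $\lambda>0$ put $\Lambda(\lambda)=\mathbb Ee^{-\lambda[L]}$, and tilt the law of $L$ by $e^{-\lambda[L]}/\Lambda(\lambda)$. This leaves the Gaussian part unchanged and replaces $\nu(dx)$ by $e^{-\lambda x^2}\nu(dx)$. Set
$$
\kappa_2(\lambda)=c^2+\int x^2e^{-\lambda x^2}\nu(dx),\qquad\kappa_4(\lambda)=\int x^4e^{-\lambda x^2}\nu(dx).
$$
Under the tilted law, $L(1)$ has some mean $\kappa_1(\lambda)$, variance $\kappa_2$ and fourth cumulant $\kappa_4$. The variable $[L]$ has mean $\kappa_2$ and variance $\kappa_4$.

We use the identities $y^{-1}=\int_0^\infty e^{-\lambda y}d\lambda$ and $y^{-2}=\int_0^\infty\lambda e^{-\lambda y}d\lambda$. Applied to $[L]/[L]$ and to its square, they give
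$$
\int_0^\infty\Lambda\kappa_2\,d\lambda=1,\qquad\int_0^\infty\lambda\Lambda\,(\kappa_2^2+\kappa_4)\,d\lambda=1.
$$
Next, $1=\mathbb E\big(L(1)^2/[L]\big)=\int_0^\infty\Lambda(\kappa_2+\kappa_1^2)\,d\lambda$. Hence $\kappa_1=0$ almost everywhere. It follows that
$$
3=\mathbb E\frac{L(1)^4}{[L]^2}=\int_0^\infty\lambda\Lambda\,(3\kappa_2^2+\kappa_4)\,d\lambda=3-2\int_0^\infty\lambda\Lambda\kappa_4\,d\lambda.
$$
So $\nu=0$. Then $\kappa_1$ is the drift of $L$, which therefore vanishes, and $c^2=[L]>0$. ∎
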